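# Storage Costs of Zero Variance Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero variance (ZV) control variates use the gradient estimates of a stochastic gradient sampler to improve estimates of posterior expectations. Baker, Fearnhead, Fox and Nemeth identified storage as a limitation of this step and asked how it could be reduced. We give upper and lower bounds. Under moment and mixing conditions, the asymptotic variance given by $J$ control variates can be attained for $p$ test functions at once, in one pass, while storing $2J+p$ numbers.

Our main result is a worst-case lower bound over well-conditioned, strongly log-concave posteriors in large dimension $d$. It applies to every one-pass method that estimates one coordinate of the posterior mean from independent posterior draws and their control variate gradient estimates. For fixed $r\ge2$ and any number of draws $K\ge d^{r+2}$, a method with $o(d^r)$ bits improves on the sample average by a factor of at most $O(r\log r)$. It also fails to improve on linear ZV control variates by any fixed factor. On the same posteriors, and once $K$ exceeds a polynomial in $d$, ZV control variates of degree $r$ give an unbounded improvement using $O(d^r\log K)$ bits.

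**Keywords:** Stochastic gradient MCMC; control variates; post-processing; memory lower bounds; Fisher information

## 1 Introduction

Baker et al. (2019) use control variates in stochastic gradient MCMC in two ways. They first centre the minibatch gradient at an estimate of the posterior mode, which gives the algorithm SGLD-CV. They then recycle the gradient estimates as zero variance (ZV) control variates (Assaraf and Caffarel, 1999; Mira et al., 2013; Friel et al., 2016). The second step needs no further access to the data, but their implementation keeps every draw and every gradient. For this reason they omit it from their topic modelling experiment, and they leave the reduction of storage as a problem for future work.

This paper asks how much variance reduction a given amount of storage can buy. We first show that linear ZV control variates need very little. Under moment and mixing conditions, which we verify for the stationary SGLD-CV chain on a well-conditioned posterior, they can be applied to all $d$ coordinates of the mean while storing $3d$ numbers. The asymptotic variance is unchanged. For $J$ control variates and $p$ test functions we store $2J+p$ numbers.

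We then show that going further is expensive for any method. ZV control variates of degree $r$ have of order $d^r$ coefficients. One might hope to replace them by a sketch, a small neural network or a reweighting scheme, and to compensate with a longer run. We prove that this is impossible in the worst case, for one-pass methods that receive independent posterior draws with their SGLD-CV gradient estimates. For fixed $r\ge2$, large $d$ and $K\ge d^{r+2}$ draws, every method with $o(d^r)$ bits has a well-conditioned posterior on which it does essentially no better than linear ZV. Its gain over the sample average is at most $Cr\log r$ in the worst case, for an absolute constant $C$. The target is a single scalar, the gradient noise per coordinate tends to zero, and there is no upper limit on $K$.

Earlier work on the cost of ZV control variates has concentrated on computing time. Running sums give the least squares estimator with $O(J^2+Jp)$ stored numbers. Si et al. (2022) fit the coefficients by stochastic optimisation, which needs $J$ numbers for each test function. For the posterior mean vector, both approaches need of order $d^2$ numbers even at degree one. It is well known that the least squares estimator is a weighted average whose weights do not depend on the test function (Glynn and Szechtman, 2002; Portier and Segers, 2019). Our algorithm generates such weights online, using a feedback rule similar to the self-balancing walk of Alweiss et al. (2021).

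Existing lower bounds for subsampling methods count data accesses or gradient queries (Johndrow et al., 2020; Chatterji et al., 2022; Chen et al., 2026). Memory lower bounds are known for learning a high-dimensional parameter (Steinhardt and Duchi, 2015; Raz, 2016; Sharan et al., 2019; OpenAI, 2026); see Berg et al. (2023) for a survey. These do not settle our question, because variance can be reduced without learning the regression coefficients, as our own algorithm shows.

The closest technique is that of Barnes et al. (2020), who bound the Fisher information in a short message and apply the van Trees inequality. Wu et al. (2026) use the Fisher information of a memory state to study streaming mean estimation. For a scalar parameter, a few bits can already carry most of the Fisher information, so we must also exploit the method's ignorance of a nuisance parameter. We do so by conditioning on everything except a vector of random signs, an idea we take from Steinke and Zakynthinou (2020).

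## 2 Zero variance post-processing

### 2.1 Gradient estimates and control variates

We write the posterior as $\pi\propto e^{-f}$ on $\mathbb R^d$, with $f=N^{-1}\sum_{i=1}^N F_i$. The prior is shared equally among the $N$ terms, and the parameter is scaled so that the posterior has spread of order one.

**Assumption 1.** Each $F_i$ is twice continuously differentiable and $\frac12 I\preceq\nabla^2F_i\preceq\frac32 I$.

The unscaled terms $\vartheta\mapsto F_i(\sqrt N\vartheta)/N$ then satisfy the inequalities in Assumption 3 of Baker et al. (2019), with $l=1/2$ and $L=3/2$. Given a centering value $\hat\theta$ and independent uniform indices $i_1,\dots,i_n$, the SGLD-CV gradient estimate at $\theta$ is
$$
y=\nabla f(\hat\theta)+\frac1n\sum_{t=1}^n\big[\nabla F_{i_t}(\theta)-\nabla F_{i_t}(\hat\theta)\big].
$$
The SGLD-CV chain is $\theta_{k+1}=\theta_k-\frac h2y_k+\sqrt h\,\zeta_k$, with $\zeta_k\sim N(0,I)$.

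For a polynomial $Q$, the ZV control variate is $z^Q=\nabla Q(\theta)\cdot y-\Delta Q(\theta)$. If $\theta\sim\pi$, integration by parts gives
$$
\mathbb E z^Q=0,\qquad \mathbb E[Q(\theta)z^Q]=\mathbb E\|\nabla Q(\theta)\|^2. \tag{1}
$$
For a scalar test function $g$ and $\theta\sim\pi$, define
$$
V_r=\min_{\deg Q\le r}\operatorname{Var}\big[g(\theta)-z^Q\big].
$$
With $K$ independent draws, $V_0/K$ is the variance of the sample average. The linear ZV step of Baker et al. (2019) corresponds to $V_1/K$.

### 2.2 Storage

An *$S$-bit post-processor* reads $(\theta_1,y_1),\dots,(\theta_K,y_K)$ once, in order. It keeps a state $M_k\in\{0,1\}^S$, starting from a fixed value. The state $M_k$ is any measurable function of $k$, $M_{k-1}$ and $(\theta_k,y_k)$, and the estimate is any function of $M_K$. These functions may also depend on $d$, $K$, $N$ and a random seed. We do not charge for the seed, for computing time, or for workspace within a step.

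## 3 Post-processing with linear storage

Let $g_k\in\mathbb R^p$ and $z_k\in\mathbb R^J$ hold the values of the test functions and control variates at step $k$. Write $\mu=\mathbb Eg_1$, $\Sigma=\mathbb Ez_1z_1^\top$ and $A=\mathbb E[g_1z_1^\top]\Sigma^{-1}$. If the regression coefficients $A$ were known, we would use
$$
\tilde\mu=\frac1K\sum_{k=1}^K(g_k-Az_k).
$$

**Assumption 2.** The sequence $(g_k,z_k)$ is stationary and $\mathbb Ez_1=0$. For some $H\ge\max(J,p)$ we have $H^{-1}I\preceq\Sigma\preceq HI$, $\|A\|\le H$ and $\|\mu\|\le H$. Moreover, if $X_k$ is any of $g_k$, $z_k$, $z_kz_k^\top$ and $(g_k-Az_k)z_k^\top$, then
$$
\Big\|\sum_{k=1}^\ell(X_k-\mathbb EX_k)\Big\|_{L^{256}}\le H\sqrt\ell\qquad\text{for all }\ell\ge1.
$$

The order of the moment is chosen for convenience. Algorithm 1 never estimates $A$. It chooses weights $c_k$ that keep $\sum_kc_kz_k$ small, which cancels the linear dependence on $z_k$ of every test function at once.

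> **Algorithm 1: ZV post-processing by online weights**
>
> **Require:** $H$ and a run length $K=T^3$.
>
> Set $v\leftarrow0$ and $v'\leftarrow0$ in $\mathbb R^J$, and $G\leftarrow0$ in $\mathbb R^p$.
>
> **For** $k=1,\dots,K$:
> 1. $c_k\leftarrow1-z_k^\top v/(2HT^2)$.
> 2. $v'\leftarrow v'+c_kz_k$ and $G\leftarrow G+c_kg_k$.
> 3. Round each entry of $v'$ and $G$ to the nearest multiple of $K^{-2}$ in $[-K^2,K^2]$.
> 4. If $T^2$ divides $k$, set $v\leftarrow v'$.
>
> **Return** $\hat\mu=G/K$.

If $K$ is not a cube, we discard the last $O(K^{2/3})$ draws. All proofs are in the Appendix.

**Theorem 1.** *Algorithm 1 stores $2J+p$ numbers of $O(\log K)$ bits each. Under Assumption 2, if $K=T^3$ with $T\ge6H^4$, then*
$$
\big(\mathbb E\|\hat\mu-\tilde\mu\|^2\big)^{1/2}\le20H^4K^{-3/5}.
$$

Since $K^{-3/5}=o(K^{-1/2})$, the estimators $\hat\mu$ and $\tilde\mu$ have the same asymptotic variance.

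**Corollary 1.** *Under Assumption 1, Assumption 2 holds for some finite $H$ in each of the following cases, so Theorem 1 applies.*

1. *The draws are independent from $\pi$, $g$ has polynomial growth, and $z$ lists $z^Q$ over a basis of the polynomials of degree at most $r$ modulo constants.*
2. *The draws form the stationary SGLD-CV chain with $0<h\le1$, $g$ is Lipschitz, and $z_k=y_k$.*

In the second case $\mu$ is the mean under the stationary law of the chain, so the discretisation bias remains.

## 4 Lower bounds on storage

In this section the pairs $(\theta_k,y_k)$ are independent with $\theta_k\sim\pi$. The test function is the first coordinate of $\theta$, which we call $u$.

**Assumption 3.** The integer $r\ge2$ and the number $\varepsilon\in(0,\varepsilon_0]$ are fixed, where $\varepsilon_0$ is a small absolute constant. We set $\sigma^2=\varepsilon^2/(r\log r)$. As $d\to\infty$, the noise level $\tau$ and the storage $S$ satisfy
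$$
\tau\to0,\qquad\tau^2\ge1/d,\qquad1\le S=o(\tau^4d^r).
$$

All statements below are for sufficiently large $d$. We write $C$ for absolute constants, and $C_r,c_r$ for positive constants that may depend on $r$ and $\varepsilon$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$.

### 4.1 A family of posteriors

We build posteriors for which the first coordinate of the gradient estimate is, with high probability,
$$
u+\sigma q_w(\theta)+\text{noise of size }\tau.
$$
The noise has a small unknown mean, which determines the posterior mean of $u$. The function $q_w$ is nearly a polynomial of degree $r$, with of order $d^r$ unknown coefficients. ZV control variates of degree $r$ remove it. We will show that a post-processor with less storage must treat it as additional noise.

Let $m=\lfloor(d-1)/r\rfloor$ and $D=m^r$. Split $\theta$ into $u$, blocks $x^1,\dots,x^r\in\mathbb R^m$, and fewer than $r$ remaining coordinates. Fix three smooth functions:

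- $\alpha:[0,\infty)\to[0,\pi/2]$, with $\alpha=0$ on $[0,\frac14]$ and $\sin\alpha=1$ on $[\frac12,\infty)$;
- $\kappa_0$, odd and compactly supported, with $|\kappa_0(t)|\le|t|$ and $\kappa_0(t)=t$ on $[-1,1]$;
- $\chi_0$, with values in $[0,1]$, supported in $[\frac14,3]$ and equal to one on $[\frac12,2]$.

Put $\kappa(u)=\sqrt m\,\kappa_0(u/\sqrt m)$ and $\chi(\theta)=\chi_0(\|\theta\|/\sqrt d)$. For $w\in\mathbb R^D$ define
$$
\psi(x)=\sin\!\big(\alpha(\|x\|/\sqrt m)\big)\frac{x}{\|x\|},\qquad
\phi(\theta)=\psi(x^1)\otimes\dots\otimes\psi(x^r),\qquad
q_w=\langle w,\phi\rangle,
$$
with $\psi(0)=0$. None of the cutoffs is active on the open set
$$
\mathcal B=\big\{|u|<\sqrt m,\ \ \min_i\|x^i\|>\sqrt m/2,\ \ \sqrt d/2<\|\theta\|<2\sqrt d\big\}.
$$

Let $\mathbf u$ be the unit vector in the direction of $u$. Let $R$ be the reflection that changes the signs of $u$ and $x^1$, and write $R_{+1}=I$ and $R_{-1}=R$. Take vectors $a_1,\dots,a_{n_*}\in\mathbb R^d$, with $n_*=d^{2r}$, and set $a_{-j}=-a_j$.

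A data point has a *type* $(j,e)$, where $j\in\{\pm1,\dots,\pm n_*\}$ and $e\in\{\pm1\}$. We call $e$ its *label*. The term it contributes is
$$
F_{j,e}(\theta)=\tfrac12\|\theta\|^2+\sigma\kappa(u)q_w(\theta)+\tau\chi(\theta)\,\nu_{j,e}\cdot\theta,
\qquad\nu_{j,e}=e\,\mathbf u+R_ea_j. \tag{2}
$$
In the dataset with parameter $\delta$, type $(j,e)$ has frequency $(1+\delta e)/(4n_*)$. Hence
$$
f(\theta)=\tfrac12\|\theta\|^2+P(\theta),\qquad P(\theta)=\sigma\kappa(u)q_w(\theta)+\tau\delta\chi(\theta)u. \tag{3}
$$

Every term equals $\|\theta\|^2/2$ near the origin. We take $\hat\theta=0$ and $n=1$, so that $y=\nabla F_{j,e}(\theta)$ for a random type. This defines a law $\mathbb P_{\omega,\delta}$ for $(\theta,j,e)$, for every $\omega=(w,a_1,\dots,a_{n_*})$ and every real $\delta$ with $|\delta|\le\delta_0:=\tau/\sqrt d$.

Call $w$ *regular* if, for a suitable absolute constant $C$,
$$
\sup_\theta\|\nabla^kq_w(\theta)\|\le C\sqrt{r\log r}\;m^{(1-k)/2}\qquad(k=0,1,2), \tag{4}
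$$
$$
\|q_w\|_{L^2(\gamma)}\le1+\varepsilon,\qquad\|q_w\|_{L^4(\gamma)}\le2,\qquad\|w\|^2\le2D. \tag{5}
$$
For $k=2$ the norm in (4) is the operator norm. Call $\omega$ regular if $w$ is regular, $\max_j\|a_j\|\le2\sqrt d$, and $n_*^{-1}\sum_{j=1}^{n_*}a_ja_j^\top\preceq2I$.

**Lemma 1.** *Under Assumption 3, let $\omega$ have independent standard Gaussian entries. Then $w$ is regular with probability at least $1-e^{-c_rd}$, and $\omega$ is regular with probability $1-o(1)$. For regular $w$ and $|\delta|\le\delta_0$,*
$$
\Big\|\frac{d\pi}{d\gamma}-1\Big\|_{L^2(\gamma)}\le C\varepsilon,\qquad
\mathbb E_\gamma\frac{d\gamma}{d\pi}\le C,\qquad
\pi(\mathcal B^c)\le e^{-c_rd}. \tag{6}
$$

Let $\mathcal F_d$ consist of all the datasets above, of any size $N$, with $\omega$ regular and $|\delta|\le\delta_0$.

**Proposition 1.** *Under Assumption 3, every dataset in $\mathcal F_d$ satisfies Assumption 1 and has its mode at $\hat\theta=0$. Moreover $\operatorname{Cov}(y\mid\theta)\preceq C\tau^2I$ for all $\theta$, and*
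$$
|V_0-1|\le C\varepsilon,\qquad V_1\le(1+C\varepsilon)\sigma^2,\qquad V_r\le C_r\tau^2.
$$
*For the ZV control variates up to any degree between $1$ and $r$, taken in the orthonormal Hermite basis, Assumption 2 holds with $H=d^{C_r}$.*

### 4.2 Information retained by a post-processor

Almost all the information about $\delta$ lies in the sum of the labels, which the post-processor does not observe. We split the run into blocks of length
$$
B=\big\lceil\sqrt{Sd^r}\,\big\rceil,\qquad\text{so that}\qquad S/B=o(\tau^2),\quad B/D=o(\tau^2). \tag{7}
$$
A block is then too long to store, and too short to reveal $w$. The next two lemmas make these statements precise. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

**Lemma 2.** *Let $e$ be uniform on $\{\pm1\}^\ell$ and let $W$ be any random variable. Let $\eta$ be uniform on $\{\pm1\}^\ell$ and independent of $(e,W)$. If $M'$ is a function of $(W,\eta)$ with at most $2^S$ values, then*
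$$
\big\|\langle e,\mathbb E[\eta\mid M',W]\rangle\big\|_{L^2}\le\sqrt{2I(e;W)}+\sqrt{2S\log2}.
$$

The signs $\eta$ will come from a symmetry of $\mathbb P_{\omega,0}$. By (2), $F_{j,-e}(R\theta)=F_{j,e}(\theta)$. So the map
$$
(\theta,j,e)\mapsto(R\theta,j,-e) \tag{8}
$$
preserves $\mathbb P_{\omega,0}$ and sends the observation $(\theta,y)$ to $(R\theta,Ry)$. Its action on observations does not depend on $\omega$.

To use this symmetry when $\delta\ne0$, we *mark* each draw independently with probability
$$
p_\delta(\theta,e)=\frac{1-|\delta|}{1+\delta e}\exp\big(\tau\delta\chi(\theta)u-3\tau|\delta|\sqrt d\big).
$$
Since $|\chi u|\le3\sqrt d$ and $|\delta|\le\tau/\sqrt d\le\tau^2$, we have $1-8\tau^2\le p_\delta\le1$. By (3), a draw from $\mathbb P_{\omega,\delta}$ conditioned on being marked has law $\mathbb P_{\omega,0}$.

**Lemma 3.** *Under Assumption 3, let $\omega$ be standard Gaussian and take $B$ draws from $\mathbb P_{\omega,\delta}$. Let $\mathcal A$ be the set of marked indices. Uniformly in $|\delta|\le\delta_0$,*
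$$
I\big(e_{\mathcal A};\theta_{1:B},y_{1:B}\mid\mathcal A\big)\le\frac{B\tau^2}{2\sigma^2}+o(B\tau^2).
$$

Together the lemmas limit the Fisher information that each block can add. The limit holds whatever the post-processor has learned from earlier blocks, so it can be summed over a run of any length.

**Proposition 2.** *Under Assumption 3, consider a deterministic $S$-bit post-processor and $K\ge d^{r+2}$. Let $\mathcal I_\omega(\delta)$ be the Fisher information about $\delta$ in $M_K$, with $\omega$ held fixed. For standard Gaussian $\omega$ and every $|\delta|\le\delta_0$,*
$$
\mathbb E_\omega\,\mathcal I_\omega(\delta)\le(1+C\varepsilon)\frac{K\tau^2}{\sigma^2}.
$$

### 4.3 Storage cost of variance reduction

We can now state the main result.

**Theorem 2.** *Let Assumption 3 hold, let $d$ be sufficiently large, and let the draws be independent from $\pi$.*

1. *For every $K\ge d^{r+2}$, the output $\hat\mu$ of every $S$-bit post-processor satisfies*
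$$
\sup_{\mathcal F_d}\ \mathbb E(\hat\mu-\mathbb E_\pi u)^2\ge(1-C\varepsilon)\frac{\sigma^2}{K}.
$$
2. *For $K\ge d^{C_r}$, Algorithm 1 at degree one uses $O(d\log K)$ bits and has mean squared error at most $(1+C\varepsilon)\sigma^2/K$ throughout $\mathcal F_d$.*
3. *For $K\ge d^{C_r}$, Algorithm 1 at degree $r$ uses $O(d^r\log K)$ bits and has mean squared error at most $C_r\tau^2/K$ throughout $\mathcal F_d$.*

Parts 1 and 2 agree up to a factor $1+O(\varepsilon)$. On this family, raising the storage from order $d\log K$ to $S$ therefore buys essentially nothing. Raising it to order $d^r\log K$ reduces the error by a factor of at least $c_r\tau^{-2}$. For example, $r=2$ and $\tau^2=d^{-1/5}$ allow $S=d^{3/2}$, and the gap is then of order at least $d^{1/5}$.

**Corollary 2.** *Fix $r\ge2$ and $\beta\in(0,1)$, and let $S=o(d^r)$. For all sufficiently large $d$, all $K\ge d^{r+2}$ and every $S$-bit post-processor of independent draws, each of the following is a lower bound on the mean squared error for some dataset satisfying Assumption 1:*
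$$
\frac{1}{Cr\log r}\,\frac{V_0}{K},\qquad(1-\beta)\frac{V_1}{K},\qquad\frac1\beta\,\frac{V_r}{K}.
$$

The first bound shows that polynomial storage can guarantee only a bounded gain over the sample average. The second, with $r=2$, shows that the linear ZV step cannot be uniformly improved with subquadratic storage. The third shows that the factor $d^r$ in the storage of Algorithm 1 is necessary for matching degree $r$, even up to a constant factor.

## 5 Discussion

For long runs, the storage needed by linear ZV post-processing is comparable to that of the sampler itself. For independent draws, and in the worst case, matching degree $r$ needs of order $d^r$ bits. Algorithm 1 is within a factor $O(\log K)$ of this for fixed $r$. The lower bound places no restriction on the form of the estimator, so it also covers kernel and neural control variates that work in one pass within the same storage.

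The lower bound has several limits. It concerns a constructed family, in which the number of data points may be large relative to $K$. It is proved for independent draws, and we have not extended it to an autocorrelated chain or to exact gradients. It does not apply to methods that choose where to evaluate gradients. Indeed, in our family a gradient evaluated at $x^1=0$ has no contribution from $q_w$ in its first coordinate. We also do not show that a gain of order $r\log r$ is achievable on the whole class of Assumption 1.

The run lengths required by Theorem 1 are high powers of $H$, which we have not optimised, and we have not tested Algorithm 1 numerically. It would be useful to understand its behaviour when $K$ is a moderate multiple of $J$.

## Appendix A: Linear storage proofs

### A.1 Proof of Theorem 1

Each stored entry takes at most $2K^4+1$ values, which gives the storage bound.

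Split the run into $T$ blocks of length $T^2$. With sums taken over block $t$, define
$$
Z_t=\sum z_k,\qquad\Sigma_t=T^{-2}\sum z_kz_k^\top,\qquad E_t=T^{-2}\sum(g_k-Az_k)z_k^\top.
$$
By the definition of $A$, $\mathbb EE_t=0$. Put $b=HT^{1/10}$. Let $\Omega$ be the event that, for all $t$ and $k$,
$$
\|Z_t\|\le bT,\quad\|\Sigma_t-\Sigma\|\le b/T,\quad\|E_t\|\le b/T,\quad\|z_k\|\le b,\quad\|g_k-\mu\|\le b.
$$
By Assumption 2 and Markov's inequality, each of these at most $5T^3$ conditions fails with probability at most $T^{-25}$. So $\mathbb P(\Omega^c)\le5T^{-22}$.

We work on $\Omega$, and first analyse the algorithm without the restriction to $[-K^2,K^2]$. The rounding errors in each of $v'$ and $G$ then have norms summing to at most $K\sqrt H K^{-2}\le1$. Let $v_t$ be the value of $v$ after block $t$. Up to rounding,
$$
v_t=\big(I-\Sigma_t/(2H)\big)v_{t-1}+Z_t.
$$
Since $T\ge6H^4$, we have $b/T\le1/(2H)$. The eigenvalues of $\Sigma_t/(2H)$ therefore lie in $[1/(4H^2),1]$, and
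$$
\|v_t\|\le4H^2(bT+1)\le8H^2bT.
$$
It follows that $|c_k|\le1+4Hb^2/T\le2$. All stored entries are then bounded by $4Kb+1<K^2$, so the restriction is never active on $\Omega$.

Writing $g_k=(g_k-Az_k)+Az_k$ gives the identity
$$
\sum_kc_kg_k=K\tilde\mu-\frac1{2H}\sum_{t=1}^TE_tv_{t-1}+A\sum_kc_kz_k.
$$
The last sum is within distance one of $v_T$. Hence, on $\Omega$,
$$
K\|\hat\mu-\tilde\mu\|\le4Hb^2T+8H^3bT+H+1\le14H^4T^{6/5}.
$$

In all cases $\|\hat\mu\|\le\sqrt HK$, and $\|\tilde\mu\|_{L^4}\le3H^2$. By Hölder's inequality, $\Omega^c$ contributes at most $4H^2T^3(5T^{-22})^{1/4}\le6H^2T^{-5/2}$ to $\|\hat\mu-\tilde\mu\|_{L^2}$. The result follows because $T^{-9/5}=K^{-3/5}$. ∎

### A.2 Proof of Corollary 1

In the first case all moments are finite. By (1), $\mathbb Ez=0$, and $z^Q$ vanishes almost surely only if $Q$ is constant. So $\Sigma$ is positive definite. The bound on sums follows from Burkholder's inequality.

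In the second case, fix the minibatch and the injected noise. The update is then a contraction with factor $1-h/4$, by Assumption 1. The stationary chain is thus a function of the past independent innovations, and it has moments of all orders.

We now use the argument of Wu (2005). Resampling the innovation $j$ steps in the past changes $\theta_k$ by $O((1-h/4)^j)$ in every $L^q$. The same holds for each $X_k$ in Assumption 2, since its local Lipschitz constant in $\theta_k$ grows at most linearly. Decompose $X_k-\mathbb EX_k$ into martingale increments with respect to the innovations. The increment at lag $j$ has $L^q$ norm $O((1-h/4)^j)$. For each $j$, Burkholder's inequality bounds the sum of these increments over $k\le\ell$ by $O((1-h/4)^j\sqrt\ell)$. Summing over $j$ gives the required bound.

Taking expectations in the update gives $\mathbb Ey_k=0$. For $v\ne0$ we have $\mathbb E(v\cdot y_k)^2\ge\mathbb E(v\cdot\nabla f(\theta_k))^2>0$, because $\theta_k$ has a positive density and $f$ is strongly convex. So $\Sigma$ is positive definite. ∎

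## Appendix B: Lower bound proofs

We use Gaussian concentration, the Gaussian Poincaré inequality, Dudley's entropy bound and the Donsker–Varadhan inequality (see Boucheron et al., 2013). We also use hypercontractivity in the following form (Janson, 1997). On polynomials of bounded degree, the norms $L^q(\gamma)$ with $1\le q<\infty$ are equivalent, with constants independent of $d$.

Throughout, let
$$
Q_w(\theta)=m^{-r/2}\langle w,x^1\otimes\dots\otimes x^r\rangle.
$$
This polynomial satisfies $\Delta Q_w=0$, $\theta\cdot\nabla Q_w=rQ_w$, $\mathbb E_\gamma Q_w^2=\|w\|^2/D$ and $\mathbb E_\gamma\|\nabla Q_w\|^2=r\|w\|^2/D$.

### B.1 Proof of Lemma 1

*Derivatives of $\phi$.* Append the coordinate $\cos\alpha(\|x\|/\sqrt m)$ to $\psi(x)$, giving a unit vector $\tilde\psi(x)$. Then $\phi$ is an orthogonal projection of $\Phi=\bigotimes_i\tilde\psi(x^i)$.

Take a direction $v=(v^1,\dots,v^r)$ with $\|v\|\le1$, and put $\beta_i=\|v^i\|/\sqrt m$. For $k\le3$, the $k$th derivative of the $i$th factor along $v$ has norm at most $C\beta_i^k$. Its first derivative is orthogonal to the factor itself.

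Expand $\partial_v^k\Phi$ by the product rule, and group the terms according to the factors differentiated more than once and the orders of those derivatives. Distinct terms within a group are orthogonal. For $k=3$ this gives the bound
$$
C\Big[\sum_i\beta_i^3+\sum_i\beta_i^2\Big(\sum_l\beta_l^2\Big)^{1/2}+\Big(\sum_i\beta_i^2\Big)^{3/2}\Big],
$$
and the cases $k\le2$ are simpler. Hence
$$
\|\partial_v^k\phi\|\le Cm^{-k/2}\qquad(k=0,1,2,3). \tag{9}
$$

*Condition (4).* For $k\le2$, consider the Gaussian process $m^{k/2}\langle w,\partial_v^k\phi(x)\rangle$. The map $\psi$ is homogeneous of degree zero outside the ball of radius $\sqrt m/2$. So if $\|x^i\|>\sqrt m$, we can shrink $x^i$ and $v^i$ by a common factor until $\|x^i\|=\sqrt m$, without changing the process. It is therefore enough to take the supremum over $(x/\sqrt m,v)$ in a subset of the ball of radius $\sqrt{r+1}$ in $\mathbb R^{2rm}$.

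By (9) and polarisation, the process has variance at most $C$, and its canonical metric is at most $C$ times the Euclidean metric. Dudley's bound shows that its expected supremum in absolute value is at most
$$
C\int_0^1\sqrt{rm\log(C\sqrt r/t)}\,dt\le C\sqrt{rm\log r}.
$$
Gaussian concentration gives (4) with failure probability at most $3e^{-rm}$.

*Condition (5).* We have $|q_w|\le4^r|Q_w|$. By hypercontractivity, the seminorms $w\mapsto\|q_w\|_{L^2(\gamma)}$ and $w\mapsto\|q_w\|_{L^4(\gamma)}$ are $C_rD^{-1/2}$-Lipschitz. Since $\|\phi\|\le1$, their means are at most $1$ and $3^{1/4}$. Gaussian concentration, applied to these and to $\|w\|$, gives (5) with failure probability at most $e^{-c_rD}$.

*The vectors $a_j$.* A union bound gives $\max_j\|a_j\|\le2\sqrt d$ with probability $1-o(1)$. The expected squared Frobenius distance from their empirical second moment matrix to $I$ is $d(d+1)/n_*=o(1)$.

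*Density bounds.* The function $q_w$ is odd in $x^1$, so it has mean zero under $\gamma$. By (4), $q_w/\sqrt{r\log r}$ is sub-Gaussian with an absolute constant. Once $\tau\le\varepsilon$, we have $|P|\le\varepsilon Y$, where
$$
Y=|u|\big(1+|q_w|/\sqrt{r\log r}\big),\qquad\mathbb E_\gamma e^{Y/C}\le2.
$$
For small $\varepsilon_0$ it follows that $\|e^{\pm P}-1\|_{L^2(\gamma)}\le\varepsilon\|Ye^{\varepsilon Y}\|_{L^2(\gamma)}\le C\varepsilon$. As $d\pi/d\gamma=e^{-P}/\mathbb E_\gamma e^{-P}$, this proves the first two bounds in (6). The third follows from Gaussian tail bounds for $\gamma(\mathcal B^c)$ and the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Proposition 1

*Convexity and noise.* We have $|\kappa^{(k)}|\le Cm^{(1-k)/2}$ for $k\le2$. With (4), this shows that the Hessian of $\sigma\kappa q_w$ has norm at most $C\varepsilon$. Also $\|\nu_{j,e}\|\le3\sqrt d$ and $\|\nabla^k\chi\|\le Cd^{-k/2}$, and $\|\theta\|\le3\sqrt d$ on the support of $\chi$. So the Hessian of the last term in (2) has norm at most $C\tau$. Assumption 1 follows, and $\nabla f(0)=0$ identifies the mode.

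For a random type, the symmetry $a_{-j}=-a_j$ gives $\mathbb E\nu\nu^\top\preceq3I$. The random part of $y$ given $\theta$ is $\tau(\chi I+\nabla\chi\,\theta^\top)\nu$, so $\operatorname{Cov}(y\mid\theta)\preceq C\tau^2I$.

*The variances $V_0$ and $V_1$.* The bound on $V_0$ follows from (6). Every variable considered below is bounded by a polynomial in $d$ and $\|\theta\|$. So $\mathcal B^c$ makes an exponentially small contribution to its second moment, and we may work on $\mathcal B$. There,
$$
z^u=u+\sigma q_w+\tau\,\mathbf u\cdot\nu.
$$
By (5) and (6), $\mathbb E_\pi q_w^2\le1+C\varepsilon$. As $\tau\to0$, we obtain $V_1\le\mathbb E(u-z^u)^2\le(1+C\varepsilon)\sigma^2$.

*The variance $V_r$.* On $\mathcal B$,
$$
z^{Q_w}=rQ_w+\sigma u\,\nabla Q_w\cdot\nabla q_w+\tau\,\nabla Q_w\cdot\nu.
$$
Put $\lambda=\mathbb E_\gamma\|\nabla Q_w\|^2\le2r$. Then
$$
z^u-\frac\sigma rz^{Q_w}-\Big(1-\frac{\sigma^2\lambda}r\Big)u
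=\sigma(q_w-Q_w)-\frac{\sigma^2}ru\,(\nabla Q_w\cdot\nabla q_w-\lambda)+\tau\Big(\mathbf u-\frac\sigma r\nabla Q_w\Big)\cdot\nu. \tag{10}
$$

On $\mathcal B$ we have $q_w=\varrho Q_w$, where $\varrho=\prod_i\sqrt m/\|x^i\|$. Restricted to $\mathcal B$, both $\varrho-1$ and $\|\nabla\varrho\|$ are $O(d^{-1/2})$ in every fixed $L^q(\gamma)$. By hypercontractivity and Hölder's inequality, so are $q_w-Q_w$ and $\nabla Q_w\cdot\nabla q_w-\|\nabla Q_w\|^2$.

The case $k=0$ of (4) bounds the multilinear form $w$ on unit vectors by $C_r\sqrt m$. Therefore $\|\nabla^2Q_w\|\le C_rm^{-1/2}(\|\theta\|/\sqrt m)^{r-2}$, and the Poincaré inequality gives
$$
\operatorname{Var}_\gamma\|\nabla Q_w\|^2\le4\,\mathbb E_\gamma\|\nabla^2Q_w\nabla Q_w\|^2\le C_r/d.
$$
By hypercontractivity, $\|\nabla Q_w\|^2-\lambda$ is also $O(d^{-1/2})$ in every fixed $L^q(\gamma)$.

Using (6) to pass from $\gamma$ to $\pi$, the right side of (10) has second moment at most $C_r(d^{-1}+\tau^2)\le C_r\tau^2$. Dividing by $1-\sigma^2\lambda/r\ge1/2$ gives $V_r\le C_r\tau^2$.

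*Assumption 2.* Let $Q$ have degree at most $r$, with $\mathbb E_\gamma Q=0$ and $\mathbb E_\gamma Q^2=1$. Then $\mathbb E_\pi Q^2\le C_r$. By the Poincaré inequality, hypercontractivity and Cauchy–Schwarz,
$$
c_r\le(\mathbb E_\gamma\|\nabla Q\|)^2\le\mathbb E_\pi\|\nabla Q\|^2\;\mathbb E_\gamma\frac{d\gamma}{d\pi}.
$$
Now (1) and (6) give $\mathbb E(z^Q)^2\ge(\mathbb E_\pi\|\nabla Q\|^2)^2/\mathbb E_\pi Q^2\ge c_r$. Thus $\Sigma\succeq c_rI$.

Since $\|y\|\le\frac32\|\theta\|$, all the moments needed in Assumption 2 are at most $d^{C_r}$, and hence so is $\|A\|$. Burkholder's inequality gives the bound on sums. ∎

### B.3 Proof of Lemma 2

Let $b=\mathbb E[\eta\mid M',W]$ and $\Gamma=\mathbb E[bb^\top\mid W]$. Jensen's inequality gives $\Gamma\preceq I$.

For a unit vector $v$ we have $\mathbb E\exp(t\langle v,\eta\rangle)\le\exp(t^2/2)$. It follows that, conditional on an event of probability $\rho$, the mean of $\eta$ has squared norm at most $2\log(1/\rho)$. Averaging over the values of $M'$, for fixed $W$, gives $\operatorname{tr}\Gamma\le2S\log2$.

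Given $W$, the vectors $b$ and $e$ are independent, so $\mathbb E\langle e,b\rangle^2=\mathbb E[e^\top\Gamma e]$. Let $e'$ be an independent uniform sign vector and $X$ a standard Gaussian vector. For fixed $\Gamma$ and $0<t<1$,
$$
\mathbb E\exp\big(\tfrac t2e'^\top\Gamma e'\big)
=\mathbb E\exp\big(\sqrt t\langle\Gamma^{1/2}X,e'\rangle\big)
\le\det(I-t\Gamma)^{-1/2}
\le\exp\Big(\frac{t\operatorname{tr}\Gamma}{2(1-t)}\Big).
$$
Apply the Donsker–Varadhan inequality to the law of $e$ given $W$, with the uniform law as reference, and average over $W$. This gives
$$
\mathbb E[e^\top\Gamma e]\le\frac{2I(e;W)}t+\frac{2S\log2}{1-t}.
$$
Taking the infimum over $t$ proves the lemma. ∎

### B.4 Proof of Lemma 3

*Reduction to one label.* Let $\mathcal G_k=(\mathcal A,\theta_{1:B},j_{1:B},(e_l)_{l\ne k})$. The product $(1+\delta e)p_\delta(\theta,e)$ does not depend on $e$. So on $\{k\in\mathcal A\}$, the label $e_k$ is uniform given $(\omega,\mathcal G_k)$.

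Let $I_k$ be the mutual information between $e_k$ and $y_{1:B}$ under the conditional law given $\mathcal G_k$. The chain rule, this independence and exchangeability give
$$
I(e_{\mathcal A};\theta_{1:B},y_{1:B}\mid\mathcal A)\le\sum_{k=1}^B\mathbb E[1_{\{k\in\mathcal A\}}I_k]=B\,\mathbb E[1_{\{1\in\mathcal A\}}I_1].
$$

Let $\mathcal E$ be the event that all $\theta_l$ lie in $\mathcal B$ and all $|j_l|$ are distinct. By Lemma 1 and (7),
$$
\mathbb P(\mathcal E^c)\le(B+1)e^{-c_rd}+B^2/n_*=o(\tau^2).
$$
As $I_1\le\log2$, it is enough to bound $I_1$ on $\mathcal E\cap\{1\in\mathcal A\}$. Fix a value of $\mathcal G_1$ in this event.

*The conditional model.* Given $\theta_{1:B}$, the types and marks are independent of $w$. So $w$ has conditional density proportional to $\exp(-\Psi(w))$, where
$$
\Psi(w)=\tfrac12\|w\|^2+\sigma\sum_{l=1}^B\kappa(u_l)q_w(\theta_l)+B\log Z(w),\qquad Z(w)=\mathbb E_\gamma\exp(-P).
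$$
The observations are
$$
y_l=\theta_l+\sigma\nabla(uq_w)(\theta_l)+\tau e_l\mathbf u+\tau\xi_l,\qquad\xi_l=R_{e_l}a_{j_l}. \tag{11}
$$
The vectors $\xi_l$ are independent standard Gaussians, and are independent of $(w,e_1)$.

For $t\in\{-1,0,1\}$, let $\mathsf L_t$ be the law of (11) when the term $e_1\mathbf u$ is replaced by $t\mathbf u$. Then
$$
I_1\le\tfrac12\sum_{t=\pm1}\mathrm{KL}(\mathsf L_t\,\|\,\mathsf L_0).
$$

*Absorbing the label into $w$.* Put $q_*(\theta)=\langle\phi(\theta_1),\phi(\theta)\rangle$ and $w_*=(\tau/\sigma)\phi(\theta_1)$, so that $\|w_*\|=\tau/\sigma$. The function $q_*$ attains its maximum value of one at $\theta_1$. Hence $\nabla(uq_*)(\theta_1)=\mathbf u$.

Let $d_1=0$, and let $d_l=\nabla(uq_*)(\theta_l)$ for $l\ge2$. The observations generated by $(t,w,(\xi_l))$ equal those generated by $(0,w+tw_*,(\xi_l-td_l))$. By the data processing inequality,
$$
\mathrm{KL}(\mathsf L_t\,\|\,\mathsf L_0)\le\mathbb E[\Psi(w+tw_*)-\Psi(w)\mid\mathcal G_1]+\tfrac12\sum_l\|d_l\|^2.
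$$

When we average over $t=\pm1$, the terms linear in $t$ cancel. Also $Z(w\pm w_*)/Z(w)=\mathbb E_\pi\exp(\mp\tau\kappa q_*)$. Concavity of the logarithm therefore gives
$$
I_1\le\frac{\tau^2}{2\sigma^2}+B\,\mathbb E\big[\log\mathbb E_\pi\cosh(\tau\kappa q_*)\mid\mathcal G_1\big]+\tfrac12\sum_{l\ge2}\|d_l\|^2. \tag{12}
$$

*The error terms.* Let $t_i$ be the cosine of the angle between the $i$th blocks of $\theta$ and $\theta_1$. Under $\gamma$, the $t_i$ are independent of each other and of $u$, and $\mathbb Et_i^4\le3/m^2$. We have $|q_*|\le\prod_i|t_i|$. On $\mathcal B$ we also have $\|\nabla_{x^i}q_*\|\le2m^{-1/2}\prod_{l\ne i}|t_l|$. Thus
$$
\mathbb E_\gamma q_*^4\le C_rD^{-2},\qquad\mathbb E_\gamma\big[1_{\mathcal B}\|\nabla(uq_*)\|^4\big]\le C_rD^{-2}.
$$
For regular $w$, Cauchy–Schwarz and (6) now give
$$
\log\mathbb E_\pi\cosh(\tau\kappa q_*)\le\mathbb E_\pi\big[u^2\exp(|u|)\,q_*^2\big]\le\frac{C_r}D,
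\qquad\mathbb E_\pi\big[1_{\mathcal B}\|\nabla(uq_*)\|^2\big]\le\frac{C_r}D.
$$
For every $w$, both left-hand sides are at most $C_r\sqrt d$.

The last two terms of (12) are nonnegative. When taking their expectations we may therefore drop the restriction $1\in\mathcal A$, and retain from $\mathcal E$ only that the points involved lie in $\mathcal B$. For $l\ge2$, the law of $\theta_l$ given $(w,\theta_1)$ is $\pi$. These terms thus contribute at most
$$
C_rB\big(D^{-1}+\sqrt d\,e^{-c_rd}\big)=o(\tau^2).
$$
This proves the lemma. ∎

### B.5 Proof of Proposition 2

*Decomposition into blocks.* For fixed $\omega$, the map from $(\theta,j,e)$ to $(\theta,y)$ does not depend on $\delta$. The score of one draw is the bounded variable
$$
s=\frac e{1+\delta e}-\tau\big(\chi u-\mathbb E_\pi[\chi u]\big).
$$

Split the run into $\lceil K/B\rceil$ blocks, padding the last with draws that are ignored. For fixed $(\omega,\delta)$, the states at the ends of the blocks form a Markov chain. If $M$ and $M'$ are the states before and after a block, the score of that transition is $\mathbb E[\sum_ks_k\mid M',M,\omega]$, where the sum is over the block. Transition scores are martingale differences, and $M_K$ is a function of the chain. Hence
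$$
\mathbb E_\omega\mathcal I_\omega(\delta)\le\sum_{\text{blocks}}\Big\|\mathbb E\Big[\sum_ks_k\,\Big|\,M',M,\omega\Big]\Big\|_{L^2}^2. \tag{13}
$$
Here and below, the $L^2$ norm includes the average over $\omega$. Fix one block.

*The remainder.* Write $s_k=e_k1_{\{k\in\mathcal A\}}+\rho_k$. Both $s_k$ and $e_k1_{\{k\in\mathcal A\}}$ have mean zero given $\omega$. So the $\rho_k$ are independent and centred given $\omega$, and
$$
\mathbb E[\rho_k^2\mid\omega]^{1/2}\le2|\delta|+\sqrt8\,\tau+\tau\operatorname{Var}_\pi(\chi u)^{1/2}.
$$
The variance is at most $C$ for regular $w$, and at most $9d$ for every $w$. By Lemma 1,
$$
\Big\|\sum_k\rho_k\Big\|_{L^2}\le C\tau\sqrt B. \tag{14}
$$

*The marked labels.* Generate the draws and their marks, and let $W=(M,\theta_{1:B},y_{1:B})$. Take independent uniform signs $\eta_k$ for $k\in\mathcal A$. Before passing the block to the post-processor, apply the map (8) to each marked draw with $\eta_k=-1$.

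Given $(\omega,M,\mathcal A)$, the draws are independent and the marked ones have law $\mathbb P_{\omega,0}$. The modification therefore leaves the joint law of $\omega$, $M$, $\mathcal A$ and the processed draws unchanged. The sum of the marked labels is now $\langle e_{\mathcal A},\eta\rangle$, and $M'$ is a function of $(\mathcal A,W,\eta)$.

Given $\mathcal A$, the signs are independent of $(W,e_{\mathcal A},\omega)$. Hence
$$
\mathbb E[\langle e_{\mathcal A},\eta\rangle\mid M',W,\mathcal A,e_{\mathcal A},\omega]=\langle e_{\mathcal A},\mathbb E[\eta\mid M',W,\mathcal A]\rangle.
$$
Conditioning only on $(M',M,\omega)$ can only decrease the $L^2$ norm. Apply Lemma 2 conditionally on $\mathcal A$, and then Minkowski's inequality over $\mathcal A$. We obtain
$$
\big\|\mathbb E[\langle e_{\mathcal A},\eta\rangle\mid M',M,\omega]\big\|_{L^2}\le\sqrt{2I(e_{\mathcal A};W\mid\mathcal A)}+\sqrt{2S\log2}.
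$$
The state $M$ has entropy at most $S\log2$. By Lemma 3 and (7), the right side is at most $(1+o(1))\tau\sqrt B/\sigma$.

Combining this with (14) and $\sigma\le\varepsilon$, each term of (13) is at most $(1+C\varepsilon)B\tau^2/\sigma^2$. Finally, $B\lceil K/B\rceil=(1+o(1))K$, uniformly in $K\ge d^{r+2}$. ∎

### B.6 Proof of Theorem 2

*Part 1.* Let $\mu_\omega(\delta)=\mathbb E_\pi u$. For regular $\omega$, (3) and (6) give
$$
|\mu_\omega(\delta)|\le1,\qquad-\mu_\omega'(\delta)=\tau\operatorname{Cov}_\pi(u,\chi u)\ge(1-C\varepsilon)\tau.
$$
We may therefore assume that $\hat\mu\in[-1,1]$.

The score is bounded, so the risk is Lipschitz in $\delta$ with a constant depending only on $d$ and $K$. If $N$ is a multiple of $2n_*$, the values of $\delta$ realised by datasets of size $N$ form a grid of spacing $4n_*/N$. Letting $N$ grow, it is enough to bound the supremum of the risk over regular $\omega$ and all real $|\delta|\le\delta_0$, uniformly over post-processors. We bound this supremum below by a Bayes risk, so we may also fix the random seed.

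We use the van Trees inequality (Gill and Levit, 1995). For a smooth model with Fisher information $\mathcal I$, a smooth target $\mu$, and a continuously differentiable prior density $\varpi$ on an interval that vanishes at the endpoints, it states that
$$
\int\mathbb E_\delta(\hat\mu-\mu(\delta))^2\,\varpi(\delta)\,d\delta\ge\frac{(\int\mu'\varpi)^2}{\int\mathcal I\varpi+\int\varpi'^2/\varpi}.
$$
The observation $M_K$ has finitely many values, with probabilities that are smooth in $\delta$ and a support that does not depend on $\delta$. So the inequality applies. We take the squared cosine prior on $[-\delta_0,\delta_0]$, for which $\int\varpi'^2/\varpi\le10/\delta_0^2=10d/\tau^2$.

Now average over standard Gaussian $\omega$ conditioned on being regular. By Lemma 1, this conditioning increases the mean of $\mathcal I_\omega$ by a factor of at most $1+o(1)$. Jensen's inequality and Proposition 2 show that the Bayes risk is at least
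$$
\frac{(1-C\varepsilon)\tau^2}{(1+C\varepsilon)K\tau^2/\sigma^2+10d/\tau^2}.
$$
Since $d/(K\tau^4)\le d^{1-r}\to0$, this is at least $(1-C\varepsilon)\sigma^2/K$, after enlarging $C$.

*Parts 2 and 3.* At degree $k\in\{1,r\}$ there are $J=\binom{d+k}k-1=O(d^k)$ control variates. The estimator $\tilde\mu$ is unbiased with variance $V_k/K$. When $K$ is a sufficiently large cube, Proposition 1 and Theorem 1 give
$$
K\,\mathbb E(\hat\mu-\mathbb E_\pi u)^2\le\big(\sqrt{V_k}+20H^4K^{-1/10}\big)^2,\qquad H=d^{C_r}.
$$
Once $K$ exceeds a sufficiently large power of $d$, Theorem 1 applies and the second term in the bracket is at most $d^{-1/2}\le\tau$. Discarding draws to reach a cube costs a factor $1+o(1)$. The bounds on $V_1$ and $V_r$ in Proposition 1 complete the proof. ∎

### B.7 Proof of Corollary 2

We may assume that $S\ge1$. Choose $\tau^4=\max\{(S/d^r)^{1/2},d^{-2}\}$, so that Assumption 3 holds. By Theorem 2, some dataset in $\mathcal F_d$ has mean squared error at least $(1-C\varepsilon)\sigma^2/K$, after enlarging $C$.

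We compare this with Proposition 1. Taking $\varepsilon=\varepsilon_0$ gives the first bound, since $V_0\le2$. It also gives the third, since $V_r\le C_r\tau^2\to0$. Taking $\varepsilon$ small in terms of $\beta$ gives the second. ∎
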